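# The largest designable minimum inter-event time of single-input linear event-triggered loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the minimum inter-event time (MIET) can be made by any stabilizing triggering rule, when the plant, the linear gain and the zero-order hold are fixed. The answer is an exact max–min formula in the eigenvalues of finite sampling patterns. It applies to every single-input loop with a Hurwitz closed-loop matrix, after removal of hidden modes, and to generic multi-input loops. Every smaller value is guaranteed by a countdown mechanism that is robust to disturbances and noise. For continuously differentiable nonlinear loops, the limit for local exponential stabilization equals that of the linearization. The optimal MIET can exceed that of all time-triggered schedules by an arbitrarily large factor. For minimal single-input loops, it stays bounded away from zero near a simple oscillatory stability boundary that is crossed transversally as the gain is scaled. Finally, for multi-input loops, no algorithm can distinguish an optimal MIET of at most one from an infinite one.

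**Keywords:** Event-triggered control, minimum inter-event time, fundamental limits, control sets, undecidability.

## 1. Introduction

An event-triggered controller updates its input only when a triggering rule asks for it. The hardware must be sized for the shortest gap between two updates, so the minimum inter-event time (MIET) decides whether a rule can be implemented.

Tabuada (2007) obtained a positive MIET for a static rule, and Girard (2015) introduced dynamic rules. Borgers and Heemels (2014) showed that arbitrarily small disturbances can destroy event separation. Berneburg and Nowzari (2019) used a clock-like variable to make the MIET designable in consensus problems. Chu, Huang and Sun (2020) proposed such a countdown for general plants and asked how far its MIET can be adapted to the hardware. Their bound is less than $1/b$, where $b$ is computed from a Lyapunov function.

Other work optimizes within a given framework. Mazo, Anta and Tabuada (2009) compute the minimum time associated with a given quadratic Lyapunov function. Gleizer, Madnani and Mazo (2021) nearly maximize the average interval, subject to the deadlines of a reference rule. Tariverdi (2025) selects finite sampling sequences online, assuming that one of them has a Schur transition matrix. Baloul et al. (2026) give infinite-dimensional examples in which no rule has a uniform dwell time.

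These results leave open the basic question behind a designable MIET: for a given loop, which values can be designed at all? The contributions of this paper are as follows.

1. We give an exact formula for the optimal MIET, and characterize the decay rates attainable at each MIET (Theorem 2). The result needs a rank condition. This condition holds for every controllable and observable single-input loop with invertible $A+BK$, and for generic multi-input loops.
2. We show that a robust countdown reaches every MIET below the optimum. For $C^1$ nonlinear loops, the same optimum governs local exponential stabilization (Theorem 1).
3. We show that the optimal MIET need not vanish with the stability margin (Theorem 3, for minimal single-input loops at a simple, transversal oscillatory boundary). For a PD-controlled double integrator with unit natural frequency and damping $\zeta\le1/2$, it equals $4(1-\zeta)$. Time-triggered sampling is limited to $4\zeta$.
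4. We prove that the optimal MIET of multi-input loops cannot be computed, even for one fixed stable plant (Theorem 4).

The proof of Theorem 2 adapts the theory of control sets on projective space. The invariant control set, its index, and the link between its Floquet exponents and null controllability are due to Colonius and Kliemann (1993, 1995) and, in discrete time, Wirth (1998). The semigroup viewpoint is that of San Martin and Tonelli (1995). We verify the rank condition for sampled loops, read the index from complex eigenvalue pairs, and derive the consequences for the MIET. All arguments needed from that theory are proved below.

Section 2 formulates the problem. Sections 3 and 4 treat nonlinear and linear systems. Section 5 works out examples, and Section 6 concludes.

**Notations.** $|\cdot|$ is the Euclidean norm or its induced norm. Eigenvalues are listed with multiplicity so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The set of lines through the origin of $\mathbb R^n$ is $\mathbb P$, and $\mathbb PE$ is the set of lines in a subspace $E$. We put $\sup\emptyset=0$.

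## 2. Event-Triggering Mechanism

### 2.1 Schedules and the optimal MIET

Consider the sampled loop
$$\dot x(t)=f\big(x(t),k(x(t_i))\big),\qquad t\in[t_i,t_{i+1}),\tag{1}$$
and its linear version
$$\dot x(t)=Ax(t)+BKx(t_i).\tag{2}$$
Write
$$F=A+BK,\qquad M(\tau)=I+\int_0^\tau e^{As}ds\,F,$$
so that (2) gives $x(t_i+\tau)=M(\tau)x(t_i)$.

A *schedule* is a finite or infinite sequence $0=t_0<t_1<\cdots$ without a finite accumulation point. After a last event, the input is held forever. A *$T$-schedule* has all its gaps greater than $T$. For (2), define
$$T^*=\sup\{T\ge0:\ \text{every }x(0)\text{ has a }T\text{-schedule with }x(t)\to0\}.$$
The schedule may depend on $x(0)$ in any way. Thus $T^*$ bounds the MIET of every stabilizing static, dynamic or self-triggered rule. The time-triggered limit $T^{\rm tt}\le T^*$ is defined in the same way, with one schedule for all initial states.

A *pattern* is a finite list $w=(\tau_1,\dots,\tau_N)$ of positive numbers. Put
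$$M_w=M(\tau_N)\cdots M(\tau_1),\qquad \ell(w)=\tau_1+\dots+\tau_N.$$
It is a *$T$-pattern* if $\min w>T$.

### 2.2 Countdown mechanism

Let $e(t)=x(t_i)-x(t)$. We use the reset rule of Chu et al. (2020), with a different speed:
$$Z(t_i)=\bar Z>0,\qquad \dot Z=-\frac{\bar Z}{\theta(x+e)},\qquad t_{i+1}=\inf\{t>t_i:Z(t)=0\}.\tag{3}$$
The function $\theta$ takes finitely many positive values. Since $t_{i+1}-t_i=\theta(x(t_i))$, the MIET is at least $\min\theta$, whatever the disturbances.

The following construction is standard for switched systems; see Grüne and Wirth (1999) and Jungers and Mason (2017).

**Lemma 1.** *Let $T,\alpha\ge0$. Suppose that every unit vector $x$ has a $T$-pattern $v$ with $e^{\alpha\ell(v)}|M_vx|<1$. Then there are $\beta>\alpha$, a finitely valued $\theta>T$, and a minimum $V$ of finitely many norms, such that*
$$V\big(M(\theta(x))x\big)\le e^{-\beta\theta(x)}V(x)\quad\text{for all }x.\tag{4}$$
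*In particular, (2)–(3) satisfies $|x(t)|\le ce^{-\beta t}|x(0)|$ for some $c$.*

*Proof.* The zeros of the analytic function $\det M(\tau)$ are isolated, so we may perturb each $v$ to make all its factors invertible. By compactness, there are a finite set $\mathcal W$ of such patterns and $\beta>\alpha$ with
$$V(x):=\min_{v\in\mathcal W}e^{\beta\ell(v)}|M_vx|\le|x|.$$
Enlarge $\mathcal W$ to contain all nonempty suffixes of its members, and let $\theta(x)$ be the first entry of a minimizer.

If the minimizer has further entries, use the remaining suffix to bound $V(M(\theta(x))x)$. Otherwise use $V\le|\cdot|$. Both cases give (4). The estimate between events follows because $\theta$ is bounded. ∎

The hypothesis of Lemma 1 holds whenever every initial state has a $T$-schedule with $e^{\alpha t}x(t)\to0$. Indeed, cut the schedule at a late event, or at a late time if it is finite.

## 3. The Designable MIET for Nonlinear Systems

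Assume that $f$ and $k$ are $C^1$ and vanish at the origin. Let $T^*$ be the limit for the linearization $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$, $K=k'(0)$.

**Theorem 1.** *If $0\le T<T^*$, some countdown (3) with MIET greater than $T$ makes the origin of (1) locally exponentially stable. Conversely, let $c,\alpha,T>0$, and suppose that every sufficiently small initial state has a $T$-schedule with $|x(t)|\le ce^{-\alpha t}|x(0)|$. Then $T\le T^*$.*

*Proof.* For the first claim, apply Lemma 1 to the linearization with $\alpha=0$. Uniformly on the bounded inter-event intervals,
$$x(t)=M(t-t_i)x(t_i)+o(|x(t_i)|).$$
The function $V$ is Lipschitz and equivalent to $|\cdot|$. Hence (4) persists near the origin with a smaller positive rate.

For the converse, fix a unit vector $x$ and $L>0$ with $ce^{-\alpha L}\le1/2$. Cut the schedule of the initial state $\varepsilon x$ at its first event after $L$, or at $L+T$ if that comes earlier. This gives a pattern $v_\varepsilon$ with entries at least $T$ and duration in $(L,L+T]$.

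The number of entries is bounded, so $v_\varepsilon\to v$ along a sequence $\varepsilon\to0$. The solutions divided by $\varepsilon$ are bounded and satisfy (2) up to an error $o(1)$. Therefore $|M_vx|\le1/2$. Lemma 1 now applies for every $T'\in[0,T)$, and so $T^*\ge T$. ∎

**Remark 1.** No choice of triggering parameters can give local exponential stability with a MIET above $T^*$. It remains to determine $T^*$.

## 4. The Designable MIET for General Linear Systems

### 4.1 The exact formula

For $\tau$ near zero, put $X(\tau)=M'(\tau)M(\tau)^{-1}$. Let $\mathfrak g$ be the Lie algebra generated by these matrices, or equivalently by the Taylor coefficients of $X$ at zero. The loop has *full rank* if $\mathfrak g=\mathbb R^{n\times n}$.

**Proposition 1.** *A single-input loop has full rank if $(A,B)$ is controllable, $(K,A)$ is observable and $F$ is invertible. For any number of inputs, full rank holds outside a proper algebraic set of triples $(A,B,K)$.*

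*Proof.* Since $M'=AM+BK$, we have
$$X(\tau)=F+Br(\tau),\qquad r(\tau)=K\big(M(\tau)^{-1}-I\big).$$
Thus $F$ and all $Br(\tau)$ belong to $\mathfrak g$.

Suppose that $r(\tau)y=0$ for all small $\tau$. Then $z(\tau)=M(\tau)^{-1}y$ satisfies $Kz(\tau)=Ky$, and therefore
$$z(\tau)=e^{-A\tau}y-\int_0^\tau e^{-As}ds\,BKy.$$
Differentiating $Kz$ gives $Ke^{-A\tau}Fy=0$, so $y=0$. Hence the rows $r(\tau)$ span all rows, and $Br\in\mathfrak g$ for every row $r$.

The identity $[F,F^jBr]=F^{j+1}Br-F^jB(rF)$ gives $F^jBr\in\mathfrak g$ by induction. These matrices span $\mathbb R^{n\times n}$, because $(F,B)$ is controllable.

For the last claim, the Taylor coefficients of $X$ are polynomial in $(A,B,K)$. Failure of full rank is therefore an algebraic condition. It is not identically satisfied, as a single-input loop padded with zeros shows. ∎

For $1\le j<n$, say that a pattern $w$ *couples $j$* if, for some $r>0$:

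- $M_w$ has exactly $j-1$ eigenvalues of modulus greater than $r$;
- it has exactly two eigenvalues of modulus $r$, and these are nonreal.

Thus $\lambda_j,\lambda_{j+1}$ form an isolated complex pair. This is an open condition. Define
$$C_j=\sup\{\min w:\ w\text{ couples }j\},\qquad S_j=\sup\{\min w:\ |\lambda_j(M_w)|<1\}.$$
Let $d(T)$ be the least $j<n$ that no $T$-pattern couples, and put $d(T)=n$ if there is no such $j$.

**Theorem 2.** *Let the loop (2) have full rank, let $T,\alpha\ge0$, and put $d=d(T)$. The following are equivalent.*

*(a) Every initial state has a $T$-schedule with $e^{\alpha t}x(t)\to0$.*

*(b) Some $T$-pattern $w$ satisfies $|\lambda_d(M_w)|<e^{-\alpha\ell(w)}$.*

*(c) Some countdown (3) with MIET greater than $T$ gives $|x(t)|\le ce^{-\beta t}|x(0)|$ with $\beta>\alpha$.*

*Consequently,*
$$\boxed{\;T^*=\max_{1\le j\le n}\ \min\{C_1,\dots,C_{j-1},S_j\},\qquad T^{\rm tt}=S_1.\;}\tag{5}$$

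*Proof.* Lemma 1 shows that (a) and (c) are equivalent. The rest takes six steps.

*Step 1: the transition matrices contain an open semigroup.* Call $w$ *regular* if $M_w$ is invertible and the map $w\mapsto M_w$ has surjective differential at $w$.

For the moment, allow entries of either sign in a small interval around zero on which $M$ is invertible. Let $L_w$ be the image of the differential, multiplied on the left by $M_w^{-1}$. For a concatenation,
$$L_{(w,v)}=L_w+M_w^{-1}L_vM_w.\tag{6}$$
Choose $w$, of any length, with $\dim L_w$ maximal. Then every $L_v$ lies in $M_wL_wM_w^{-1}$. The span $\mathfrak h$ of all the $L_v$ therefore has dimension $\dim L_w$.

Applied to one-entry patterns, (6) shows that $\mathfrak h$ is invariant under conjugation by $M(\tau)^{\pm1}$. It contains $M(\tau)^{-1}M'(\tau)$, hence also $X(\tau)$. Differentiating the invariance gives $[X(\tau),\mathfrak h]\subset\mathfrak h$. Thus $\mathfrak h\supset\mathfrak g$, and $w$ is regular.

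Appending zeros preserves regularity. By analyticity, regular patterns are dense in $(T,\infty)^N$ for all large $N$. Put
$$\mathcal G=\{M_w:\ w\text{ is a regular }T\text{-pattern}\}.$$
Every matrix close to $M_w$, for regular $w$, comes from a regular pattern close to $w$. Concatenating a regular pattern with one whose matrix is invertible preserves regularity. Hence $\mathcal G$ is a nonempty open semigroup of invertible matrices.

We will use the following fact twice.

> (R) For $g\in\mathcal G$, some element of $\mathcal G$ has the positive eigenvalues $|\lambda_1(g)|^q,\dots,|\lambda_n(g)|^q$, with $q\ge1$.

To prove it, take the real Schur form of $g$. Perturb each complex block, keeping its modulus, so that its argument is a rational multiple of $\pi$. Then take a suitable even power.

*Step 2: directions reachable from everywhere.* Let
$$D=\bigcap_{p\in\mathbb P}\mathcal Gp.$$
Each orbit $\mathcal Gp$ is open, and
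$$g\,\overline{\mathcal Gp}\subset\mathcal Gp\qquad(g\in\mathcal G).$$
Indeed, if $p_k\in\mathcal Gp$ and $p_k\to p'$, choose $g_k\to g$ with $g_kp_k=gp'$. For large $k$ we have $g_k\in\mathcal G$. It follows that
$$g\overline D\subset D\qquad(g\in\mathcal G).\tag{7}$$

By (R) and openness, some $g\in\mathcal G$ has distinct positive eigenvalues. Its dominant eigendirection $p_1$ attracts a dense subset of $\mathbb P$, so it lies in every $\overline{\mathcal Gp}$. Since $gp_1=p_1$, we obtain $p_1\in D$. Thus $D=\mathcal Gp_1$ is nonempty and open.

Call a subspace $E$ *reachable* if $\mathbb PE\subset D$, and let $\delta$ be the largest dimension of such a subspace. Since $\mathbb PE$ is compact, all subspaces close to a reachable one are reachable.

*Step 3: enlarging a reachable subspace.* For $g\in\mathcal G$ and $r>0$, let $E^+,E^0,E^-$ be the spectral subspaces for moduli greater than, equal to and less than $r$. Assume that $E^0$ is a line, or a plane with eigenvalues $re^{\pm i\varphi}$ and $\varphi/\pi$ irrational. We claim:

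> If $D$ contains the direction of a vector in $(E^0\oplus E^-)\setminus E^-$, then $E^+\oplus E^0$ is reachable.

The forward iterates of that direction accumulate at every point of $\mathbb PE^0$. By (7), $\mathbb PE^0=g\mathbb PE^0\subset D$.

The backward iterates of a direction in $\mathbb P(E^+\oplus E^0)\setminus\mathbb PE^+$ approach $\mathbb PE^0$. They therefore enter the open set $D$, so the direction itself lies in $D$. Such directions are dense in the $g$-invariant set $\mathbb P(E^+\oplus E^0)$. Another use of (7) proves the claim.

*Step 4: $\delta=d$.* Suppose first that $\delta<n$ and some $T$-pattern couples $\delta$. Repeat it a large number of times, chosen so that the pair stays nonreal, and perturb. We obtain $g\in\mathcal G$ as in Step 3, with $\dim E^+=\delta-1$ and $\dim E^0=2$.

Choose a reachable $E$ of dimension $\delta$ in general position, so that $E\cap E^-=\{0\}$. Since $\dim(E^0\oplus E^-)=n-\delta+1$, this space meets $E$ nontrivially. Step 3 produces a reachable subspace of dimension $\delta+1$, a contradiction.

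Next let $j<\delta$. We must find a $T$-pattern that couples $j$. Take $g\in\mathcal G$ with eigenvalues $\gamma_1>\dots>\gamma_n>0$ and eigenbasis $e_1,\dots,e_n$. The span of $e_{j+1},\dots,e_n$ meets a reachable subspace of dimension $\delta$. Hence some $h\in\mathcal G$ maps $e_1$ into this span.

Let $\Delta$ denote the leading principal minor of order $j$ in this basis. Then $\Delta(h)=0$, and $\Delta$ takes both signs in every ball around $h$. Choose a segment $h_s\in\mathcal G$, $0\le s\le1$, with $\Delta(h_0)\Delta(h_1)<0$. On the $j$-th exterior power,
$$\frac{\Lambda^j(h_sg^k)}{(\gamma_1\cdots\gamma_j)^k}\longrightarrow(\Lambda^jh_s)P\qquad(k\to\infty),$$
where $P$ is the coordinate projection onto $e_1\wedge\dots\wedge e_j$. The limit has rank one and trace $\Delta(h_s)$. For a fixed large $k$, the product $(\lambda_1\cdots\lambda_j)(h_sg^k)$ is therefore real at $s=0$ and $s=1$, with opposite signs.

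If $|\lambda_j|>|\lambda_{j+1}|$ held along the whole segment, this product would be real, nonzero and continuous in $s$. That is impossible. So some element of $\mathcal G$ has $|\lambda_j|=|\lambda_{j+1}|$.

By (R), we may assume that its eigenvalues are positive. Triangularize it with nonincreasing diagonal. Slightly increase the first $j-1$ diagonal entries and decrease the last $n-j-1$. Then perturb the remaining $2\times2$ diagonal block, by a much smaller amount, to have nonreal eigenvalues. The result lies in $\mathcal G$ and couples $j$. This proves $\delta=d$.

*Step 5: (b) implies (a).* The spectral subspace of $M_w$ for moduli less than $e^{-\alpha\ell(w)}$ has dimension at least $n-d+1$. It meets a reachable subspace of dimension $d$. Every initial state can therefore be steered into it by a $T$-pattern. Afterwards, repeat $w$ forever.

*Step 6: (c) implies (b).* Fix a unit vector $x$ with direction in $D$. Every direction is sent to that of $x$ by a regular $T$-pattern $v'$. Nearby directions are sent there by nearby patterns. By compactness, these patterns can be chosen with $e^{\alpha\ell(v')}|M_{v'}|\le c_1$ for one constant $c_1$.

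By (c), some $T$-pattern $v$ has $e^{\alpha\ell(v)}|M_vx|<1/c_1$. After a perturbation, $M_v$ is invertible. Follow $v$ by the pattern $v'$ that returns $M_vx$ to the direction of $x$. The concatenation $w$ is regular and satisfies
$$M_wx=\mu x,\qquad|\mu|<e^{-\alpha\ell(w)}.$$

Adding $\varepsilon xx^\top$ to $M_w$ shifts $\mu$ by $\varepsilon$ and leaves the other eigenvalues unchanged. By perturbing $w$, we may thus assume that $\mu$ is simple and is the only eigenvalue of its modulus. Step 3 with $E^0=\mathbb Rx$ gives $\dim E^++1\le d$. Hence $|\lambda_d(M_w)|\le|\mu|$, which is (b).

It remains to derive (5). For $\alpha=0$, condition (b) says $S_{d(T)}>T$. Also, $d(T)\ge j$ exactly when $C_1,\dots,C_{j-1}>T$. Since $S_1\le\dots\le S_n$, the formula for $T^*$ follows.

A common stabilizing $T$-schedule yields $T$-patterns with $M_w\to0$. Conversely, a $T$-pattern with $|\lambda_1(M_w)|<1$ can be repeated. Hence $T^{\rm tt}=S_1$. ∎

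**Remark 2.** A time-triggered schedule needs a pattern whose eigenvalues are all stable. An event-triggered one needs only the last $n-d+1$ to be stable. Each complex pair lets the trigger pass from one mode to the next, and different patterns may supply different pairs. In particular, event triggering can improve the MIET only if $C_1>S_1$.

**Remark 3.** One-entry patterns already give lower bounds on $C_j$ and $S_j$. These can be read from a plot of the eigenvalues of $M(\tau)$ against $\tau$. Because all conditions are open, enumerating rational patterns gives lower bounds that converge to $T^*$.

### 4.2 Robustness analysis

Consider
$$\dot x=Ax+BK\big(x(t_i)+\nu_i\big)+\xi(t),$$
where the countdown uses the noisy sample $\hat x_i=x(t_i)+\nu_i$.

**Proposition 2.** *Under the countdown of Lemma 1, all inter-event times exceed $T$, and*
$$|x(t)|\le ce^{-\beta t}|x(0)|+c\sup_i|\nu_i|+c\sup_s|\xi(s)|$$
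*for some $c$. If $\nu_i$ and $\xi$ tend to zero, so does $x$. The same countdown exponentially stabilizes all loops close to $(A,B,K)$, with a common rate.*

*Proof.* Let $m_i$ be the sum of $|\nu_i|$ and the supremum of $|\xi|$ on $[t_i,t_{i+1}]$. Then $x(t_{i+1})=M(\theta(\hat x_i))\hat x_i+O(m_i)$. Since $V$ is Lipschitz, (4) gives
$$V(x(t_{i+1}))\le e^{-\beta(t_{i+1}-t_i)}V(x(t_i))+O(m_i).$$
Iteration proves the first two claims. A small change in $(A,B,K)$ adds only a small multiple of $V(x(t_i))$ to the right side. ∎

**Corollary 1.** *For every single-input loop with $F$ Hurwitz and $K(sI-A)^{-1}B\not\equiv0$, the value $T^*$ is given by (5), applied to a minimal realization of this transfer function.*

*Proof.* In a Kalman decomposition, the hidden modes are eigenvalues of $F$ and hence stable. Initial states in the controllable subspace reproduce all trajectories of the minimal part. So the limit for the whole loop is at most that of the minimal part.

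Conversely, run the countdown on the minimal part. The uncontrollable part acts on it as a vanishing disturbance, so Proposition 2 gives convergence. The remaining part is a stable system driven by vanishing signals. Finally, the minimal part has full rank by Proposition 1. ∎

Lyapunov bounds on the MIET typically vanish as the continuous loop approaches oscillatory instability. The next result shows that the true limit does not, under a transversality condition.

**Theorem 3.** *Consider a controllable and observable single-input loop. Suppose that $F$ has simple eigenvalues $\pm i\omega$, $\omega>0$, and that all its other eigenvalues have negative real part. Let $\Pi$ be the real spectral projection for $\pm i\omega$, and assume $\kappa:=K\Pi B\ne0$. Then one countdown with positive MIET exponentially stabilizes every loop in a neighborhood of $(A,B,K)$, with a common rate.*

*Proof.* The loop has full rank by Proposition 1. By Theorem 2 and Proposition 2, it suffices to show that $C_1>0$ and $S_2>0$. Since $M(h)=I+hF+O(h^2)$, the pattern $(h)$ couples $1$ for small $h>0$.

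Next, $e^{-Fh}M(h)=I-\tfrac12h^2BKF+O(h^3)$. For $s=\kappa/4$, it follows that
$$R(h):=e^{F(2\pi/\omega-h+sh^2)}M(h)=e^{2\pi F/\omega}\Big(I+h^2\big(sI-\tfrac12BK\big)F+O(h^3)\Big).$$
The matrix $e^{2\pi F/\omega}$ is the identity on the range of $\Pi$ and is Schur on its kernel. Thus $R(h)$ has $n-2$ eigenvalues inside the unit disk, and two of the form $1+h^2\mu_\pm+o(h^2)$.

Here $\mu_\pm$ are the eigenvalues of $(sI-\tfrac12\Pi BK)F$ on the range of $\Pi$. Their product is
$$s(s-\kappa/2)\omega^2=-\kappa^2\omega^2/16<0.$$
One of them is negative, so $|\lambda_2(R(h))|<1$ for a small fixed $h$.

Put $t=2\pi/\omega-h+sh^2$. Since $M(t/N)^N\to e^{Ft}$, the pattern $(h,t/N,\dots,t/N)$ has $|\lambda_2|<1$ for large $N$. ∎

**Remark 4.** The number $\kappa$ is the derivative, at $\gamma=1$, of the sum of the two critical eigenvalues of $A+\gamma BK$. The hypothesis therefore says that the root locus crosses the imaginary axis transversally. The neighborhood in Theorem 3 contains gains for which continuous feedback is unstable.

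### 4.3 Limits of computation

The suprema in (5) run over patterns of unbounded length. We now show that no terminating procedure can find $T^*$ for all multi-input loops.

We use the following theorem of Cassaigne et al. (2014): it is undecidable whether six given $3\times3$ integer matrices are *mortal*, that is, have a zero product with repetitions allowed. Jungers and Mason (2017) reduced mortality to the stabilizability of switched systems. Here the matrices must instead be encoded in one gain, and every real inter-event time must be accounted for.

**Theorem 4.** *There is a fixed rational plant $(A,B)$, with 12 inputs and $A$ Hurwitz, with the following property. Given a rational $K$ such that $A+BK$ is Hurwitz and either $T^*\le1$ or $T^*=\infty$, no algorithm can decide which alternative holds.*

*Proof.* Let $P_1,\dots,P_6$ be an instance of mortality.

*Construction.* Identify $\mathbb R^{12}$ with the pairs $y=(Y_1,Y_2)$ of symmetric $3\times3$ matrices. Write $y\succeq0$ if both are positive semidefinite. Let $\|y\|$ be the larger of their spectral norms, and put $\mathbf 1=(I,I)$. Define
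$$Q_0y=(Y_2,-Y_2),\qquad Q_iy=(-Y_1,P_iY_1P_i^\top)\quad(1\le i\le6),$$
$$Jy=(\operatorname{tr}Y_1+\operatorname{tr}Y_2)\mathbf 1.$$
For $0\le i\le6$, put $q_i(t)=\prod_{j\in\{0,\dots,6\}\setminus\{i\}}(\cos t-j/7)^2$, and let
$$Q(t)=\varrho\sum_{i=0}^6q_i(t)Q_i=\sum_{l=0}^{12}R_l\cos lt.$$
Choose a rational $\varrho>0$ so small that $\varrho\sum_iq_i\le1$ and $\sum_l\|R_l\|\le1$. Set
$$H(t)=e^{-4t}I+\varepsilon(e^{-4t}-e^{-2t})Q(t)+\varepsilon(e^{-4t}-e^{-3t})J.$$

Let $A$ be block diagonal, with blocks $-aI_{12}$ for $a=2,3,4$, and blocks
$$\begin{pmatrix}-a&l\\-l&-a\end{pmatrix}\otimes I_{12},\qquad a=2,4,\quad 1\le l\le12.$$
Let $B_0$ have the corresponding blocks $I_{12}$ and $(I_{12},0)^\top$, and put $B=AB_0$. For rational $\varepsilon$, reading off coefficients gives a rational $K$ with $Ke^{At}B_0=H(t)$. In particular, $KB_0=I$.

At $\varepsilon=0$, the matrix $F$ is block triangular. Its diagonal blocks are $-8I_{12}$ and the remaining blocks of $A$. The gain changes by $O(\varepsilon)$, uniformly in the instance. Fix a rational $\varepsilon\in(0,1/4]$ for which $F$ is Hurwitz for all instances.

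In the coordinates $u=Kx$ and $\eta=x-B_0u\in\ker K$, an interval of length $\tau$ gives
$$u^+=-u+2H(\tau)u+Ke^{A\tau}\eta,\qquad\eta^+=(I-B_0K)e^{A\tau}(\eta+2B_0u).\tag{8}$$
Put $\tau_k=t_{k+1}-t_k$, $s_k=e^{-\tau_k}$, $\eta_k=\eta(t_k)$ and $y_k=(-1)^kKx(t_k)$. Then
$$y_{k+1}=\big(I+2\varepsilon s_k^2Q(\tau_k)+2\varepsilon s_k^3J\big)y_k+r_k,\tag{9}$$
$$\|r_k\|\le c\big(s_k^4\|y_k\|+s_k^2|\eta_k|\big),\qquad|\eta_{k+1}|\le cs_k^2\big(\|y_k\|+|\eta_k|\big),$$
where $c$ is independent of the instance.

*The mortal case.* Fix $T$ and $i$. Take $\tau=\arccos(i/7)+2\pi N$ and $s=e^{-\tau}$. Only $q_i$ is nonzero at $\tau$. By (8), for a constant $\kappa_i>0$,
$$-M(\tau)=\begin{pmatrix}I+\kappa_is^2Q_i+O(s^3)&O(s^2)\\O(s^2)&O(s^2)\end{pmatrix}.$$
A similarity $I+O(s^2)$ removes the off-diagonal blocks and changes the diagonal blocks by $O(s^4)$. As $N\to\infty$, the power with exponent $\lfloor t/(\kappa_is^2)\rfloor$ therefore tends to $\operatorname{diag}(e^{tQ_i},0)$.

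Since $Q_i^2=-Q_i$, we have $e^{tQ_i}\to I+Q_i$ as $t\to\infty$. Thus $\operatorname{diag}(I+Q_i,0)$ lies in the closure of the semigroup $\{\pm M_w:\min w>T\}$.

The map $I+Q_0$ takes values of the form $(Y,0)$. For $i\ge1$, the map $(I+Q_0)(I+Q_i)$ sends $(Y,0)$ to $(P_iYP_i^\top,0)$. A zero product of the $P_i$ therefore puts the zero matrix in this closure. So some $T$-pattern has a Schur matrix. As $T$ was arbitrary, $T^*=\infty$.

*The nonmortal case.* Let $\mathcal C$ be the set of $y\succeq0$ such that
$$\operatorname{tr}(PY_1P^\top)+\operatorname{tr}(\tilde PY_2\tilde P^\top)\ge1$$
for all products $P,\tilde P$ of the $P_i$, including the empty product. These products are nonzero integer matrices, so $\mathbf 1\in\mathcal C$.

The set $\mathcal C$ is convex, closed under adding elements $\succeq0$, and invariant under each $I+Q_i$. Hence it is invariant under the convex combination $I+2\varepsilon s_k^2Q(\tau_k)$ of $I$ and these maps. This combination sends $\mathbf 1$ to an element $\succeq\frac12\mathbf 1$.

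Start from $x(0)=B_0\mathbf 1$ and put $s_{-1}=0$. Assume that all $s_k\le s_*$, where $s_*>0$ is small and depends only on $c$ and $\varepsilon$. Induction in (9) gives
$$|\eta_k|\le4cs_{k-1}^2\|y_k\|,\qquad\|y_{k+1}-y_k\|\le\tfrac12\|y_k\|,\qquad\|r_k\|\le c_1(s_k^4+s_{k-1}^4)\|y_k\|,$$
with $c_1=c+2c^2$. Indeed, the first bound gives the other two, and then
$$|\eta_{k+1}|\le2cs_k^2\|y_k\|\le4cs_k^2\|y_{k+1}\|.$$

Require also $c_1s_*\le\varepsilon/4$. We claim that
$$y_k\in\mathcal C+\tfrac\varepsilon2s_{k-1}^3\|y_k\|\mathbf 1.$$
This holds for $k=0$. If it holds for $k$, then $Jy_k\succeq\|y_k\|\mathbf 1$, and (9) gives
$$y_{k+1}\in\mathcal C+\Big[\tfrac\varepsilon4s_{k-1}^3+2\varepsilon s_k^3-c_1(s_k^4+s_{k-1}^4)\Big]\|y_k\|\mathbf 1.$$
The bracket is at least $\varepsilon s_k^3$, and $\|y_k\|\ge\frac12\|y_{k+1}\|$. The claim follows.

Thus $y_k\in\mathcal C$ for all $k$, and $\mathcal C$ is bounded away from zero. If there is a last event $t_k$, then $Kx(t)\to-Kx(t_k)\ne0$ by (8). In neither case does $x(t)$ tend to zero, so $T^*\le-\ln s_*$.

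Multiplying $A$ and $B$ by a fixed integer rescales time and makes this bound at most one. Distinguishing the two alternatives would now decide mortality. ∎

**Remark 5.** Any design procedure that always halts with a valid rational MIET must return a value at most one for some loop whose optimal MIET is infinite. The loops above satisfy the borderline condition $KA^{-1}B=I$. The theorem does not address single-input loops.

## 5. Examples

### 5.1 Nonlinear system

Chu et al. (2020) consider the van der Pol loop
$$\dot x_1=x_2,\qquad\dot x_2=(1-x_1^2)x_2-x_1+u,\qquad u=-x_2-(1-x_1^2)x_2,$$
and report a MIET bound of $0.189$ s. Its linearization satisfies the hypotheses of Proposition 1. With
$$a=e^{\tau/2}\cos\frac{\sqrt3\tau}2,\qquad b=\frac2{\sqrt3}e^{\tau/2}\sin\frac{\sqrt3\tau}2,$$
one finds $\operatorname{tr}M(\tau)=2a-2b$ and $\det M(\tau)=e^\tau-2b$.

- At $\tau=4$, the discriminant $b(b-8a+8)$ is negative. Hence $C_1\ge4$.
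- At $\tau=2.8$, we have $\det(I+M)\approx-0.97$ and $\det(I-M)\approx23.6$. One eigenvalue lies in $(-1,1)$, so $S_2\ge2.8$.
- For $\tau\ge2$, we have $\det M\ge e^{\tau/2}(e^{\tau/2}-4/\sqrt3)>1$. Hence $S_1\le2$.

By Theorems 1 and 2, every MIET below $2.8$ s can be guaranteed with local exponential stability. No time-triggered schedule with all gaps above $2$ s stabilizes the linearization.

### 5.2 Linear systems

**The standard benchmark.** Tabuada (2007) and Chu et al. (2020) use
$$A=\begin{pmatrix}0&1\\-2&3\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=\begin{pmatrix}1&-4\end{pmatrix}.$$
In the coordinates $(x_2-2x_1,\,3x_1+x_2)$, with $p=e^\tau-1$,
$$-M(\tau)=\begin{pmatrix}1.6p-1&1.4p\\2.5p^2-1.4p&2.5p^2-0.6p-1\end{pmatrix}.$$
For $p\ge0.8$, all entries are positive and increasing. The Perron root is below one at $p=0.8$. It reaches one at the root $p_*\approx0.8128$ of $p^3-8p^2-4p+8$.

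Periods just below $\ln(1+p_*)$ are therefore stabilizing. If $y$ is the positive Perron vector at $p_*$, then $-M(\tau)y\ge y$ entrywise for all longer intervals. No schedule of such intervals drives $y$ to zero. Hence
$$T^*=T^{\rm tt}=\ln(1+p_*)\approx0.595\text{ s}.$$
The bound reported by Chu et al. is $0.009$ s.

**The double integrator.** Let $\ddot z=u$ and $u=-z-2\zeta\dot z$, with $\zeta>0$. We show that
$$(T^*,T^{\rm tt})=\begin{cases}\big(4(1-\zeta),\ 4\zeta\big),&\zeta\le1/2,\\[2pt]\big(1/\zeta,\ 1/\zeta\big),&\zeta\ge1/2.\end{cases}\tag{10}$$

Here $\operatorname{tr}M(h)=2-2\zeta h-h^2/2$ and $\det M(h)=1-2\zeta h+h^2/2$. It follows that:

- $M(h)$ is Schur exactly for $h<\min\{4\zeta,1/\zeta\}$;
- its determinant is at least one for $h\ge4\zeta$;
- its eigenvalues are nonreal for $h<4(1-\zeta)$;
- one eigenvalue lies in $(-1,1)$ for every $h>1/\zeta$.

Together with (5), these facts give all lower bounds in (10), and also $T^{\rm tt}\le4\zeta$.

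For the upper bounds on $T^*$, put $\sigma=-\dot z/u$ at an event and $p=h^2/2+2\zeta h-1$. An interval of length $h$ gives
$$u^+=-(p-h\sigma)u,\qquad\sigma^+=\frac{h-\sigma}{p-h\sigma}.$$
Start with $\sigma=0$ and $u\ne0$.

Suppose that $\zeta\le1/2$ and $h>4(1-\zeta)$. For $\sigma\in[0,1]$, we have $p-h\sigma\ge h-\sigma\ge1$. Thus $[0,1]$ is invariant and $|u|$ does not decrease.

Suppose instead that $\zeta\ge1/2$ and $h>T:=1/\zeta$. Put $\bar\sigma=\min\{1,T\}$. The interval $[0,\bar\sigma]$ is invariant if the affine function $\bar\sigma(p-h\sigma)-(h-\sigma)$ is nonnegative at both endpoints.

- At $\sigma=0$, it increases with $h$ and equals $\bar\sigma(1+T^2/2)-T\ge0$ when $h=T$.
- At $\sigma=\bar\sigma$, it is at least $h(\bar\sigma-T/2)(2/T-\bar\sigma)\ge0$.

On this interval, the quantity $|u|(1-T\sigma/2)$ changes by
$$|u|(h-T)(h/2+2/T-\sigma)\ge0.$$

In both cases $|u|$ never falls below its initial value. The same estimates apply during an infinite last interval. This proves (10). As $\zeta\to0$, the time-triggered limit tends to zero while the event-triggered limit tends to four.

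## 6. Concluding remarks

We have characterized the designable MIETs of single-input linear loops with a Hurwitz closed-loop matrix, and of generic multi-input loops. A robust countdown guarantees every value below the limit. The limit can be far larger than that of any time-triggered schedule, and for multi-input loops it is not computable.

Several questions remain. We do not know whether (5) can be evaluated by an algorithm for all single-input loops. The nonlinear result is local. The countdown also uses the full state, and we have not bounded its overshoot or disturbance gain, which may be large near $T^*$.
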